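# Which multiplier controllers solve every nonsmooth convex problem? The exact gain region of Prox-CMO

Claude

*Autonomous unpublished manuscript*

## Abstract

Prox-CMO treats equality-constrained composite optimization by steering two Lagrange multipliers with feedback. We ask for which gains it reaches the true solution of every convex problem, and we answer completely. The dynamic algorithm does so if and only if $k_2=k_1-k_3<0$, $\mu k_1<1$ and $k_p,k_i>0$, and a single problem in two variables detects every failure. Sufficiency follows from a convergence theorem for lead and lag controllers of any order, tuned block by block, whose lead and lag bands do not overlap. Outside this class we construct periodic orbits. In particular, two tunings that each solve every convex problem can oscillate when used on different blocks. We also prove that the PI proximal gradient dynamics converges for every step size and all positive gains.

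## 1 Introduction

Controlled multipliers optimization (CMO) [2] views the gradient flow of a Lagrangian as a plant whose inputs are the multipliers. Cerone, Fosson, Pirrera, Re and Regruto [1] extend it to nonsmooth costs under the name Prox-CMO. The multiplier $\lambda$ of the constraints follows a PI law. The multiplier $\alpha$ of the nonsmooth term follows either a static law or a dynamic law with three gains $k_1,k_2,k_3$.

The theorems on the dynamic law in [1] take $k_1>0$, whereas all three experiments there take $k_1<0$. Moreover, the gains in those theorems lead to the minimizer of a smoothed problem (Remark 1 below). This raises the question of which gains actually solve the original problem.

The available exact results concern $k_1=0$. This case is the proximal augmented Lagrangian flow of [3], whose convergence on convex problems with linear constraints is proved in [4]. The PID framework of [5] uses the analogous law for inequality constraints. The compensators of [6] preserve passivity and concern smooth data. For the static PI proximal gradient dynamics (PI-PGD), [7, Theorem 3] proves convergence when $f$ is strongly convex, the constraints have full rank, $k_p=k_i$, and the step is at most $1/L_f$.

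This paper makes three contributions.

1. We find the exact gain regions of the dynamic algorithm (Theorem 3) and of PI-PGD (Theorem 1). Neither strong convexity nor a rank condition is needed.
2. We prove convergence for a class of controllers of arbitrary order that may differ between blocks of variables (Theorem 2).
3. We show that convergence on all quadratic problems, which is decisive for the three-gain law, is no longer decisive with two blocks or with two controller states (Theorem 4).

Monotonicity of $\partial g$ alone cannot give Theorem 3 (Proposition 1). We use multipliers of the type introduced by Brockett and Willems, O'Shea, and Zames and Falb [8, 9], in a finite-horizon form whose storage function is a Fenchel–Young gap.

**Organization.** Section 2 states the problem and Section 3 develops the tools. Sections 4 and 5 treat static and dynamic control. Section 6 gives the counterexamples, and Section 7 concludes.

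**Notation.** The Laplace variable is $p$. A *stable filter* is a proper real rational function with poles in $\operatorname{Re}p<0$. It acts on signals on $[0,\infty)$ by causal convolution, with zero initial state. The convex conjugate of $g$ is $g^*$, and $\iota_{\mathcal V}$ is the indicator function of $\mathcal V$.

## 2 Problem statement and background

We study

$$\min_{x\in\mathbb R^n} f(x)+g(x)\quad\text{s.t.}\quad Cx+b=0. \tag{1}$$

A pair $(x^\star,\lambda^\star)$ is a *stationary point* if $Cx^\star+b=0$ and $-\nabla f(x^\star)-C^\top\lambda^\star\in\partial g(x^\star)$.

**Assumption 1.** The function $f$ is convex with $L_f$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and a stationary point exists.

A *convex problem* is one that satisfies Assumption 1. The constraints may be absent. We call $g$ *quadratic* if it is a convex quadratic function plus the indicator of an affine subspace.

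### 2.1 Proximal operators and Moreau envelopes

Fix $\mu>0$, and let $M_{\mu g}$ be the Moreau envelope of $g$. The maps $z=\operatorname{prox}_{\mu g}(v)$ and $s=\nabla M_{\mu g}(v)$ are Lipschitz. They are characterized by the first two of the relations

$$v=z+\mu s,\qquad s\in\partial g(z),\qquad M_{\mu g}(v)=g(z)+\tfrac\mu2\|s\|^2. \tag{2}$$

### 2.2 Prox-CMO

From now on $v=x+\mu\alpha$ and $r=\nabla f(x)+C^\top\lambda$. The plant and PI law of [1] are

$$\dot x=-r-s,\qquad \dot\lambda=k_pC\dot x+k_i(Cx+b). \tag{3}$$

The dynamic Prox-CMO adds

$$\dot\alpha=k_1r+k_2\alpha+k_3s. \tag{4}$$

**Definition 1.** A closed loop *solves* (1) if every trajectory converges to an equilibrium whose pair $(x,\lambda)$ is a stationary point.

## 3 Proposed approach

### 3.1 An estimate that implies convergence

Each closed loop below has the form $\dot\eta=\Phi(\eta)$, with $\Phi$ globally Lipschitz. We aim to prove, for every trajectory and every equilibrium $\eta^\star$,

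$$\sup_{t\ge0}\|\eta(t)-\eta^\star\|^2+\int_0^\infty\|\dot\eta\|^2dt\le K\|\eta(0)-\eta^\star\|^2. \tag{5}$$

Throughout, $K$ denotes constants that depend only on $\mu$, the controllers, $L_f$ and $\|C\|$. They do not depend on $g$ or on $n$. In particular, (5) gives $\min_{t\le T}\|\dot\eta(t)\|=O(T^{-1/2})$ uniformly in $g$ and $n$.

**Lemma 1.** If an equilibrium exists and (5) holds, then every trajectory converges to an equilibrium.

*Proof.* The trajectory is bounded, and $\Phi(\eta(t_k))\to0$ for some $t_k\to\infty$. A subsequence of $\eta(t_k)$ therefore converges to an equilibrium. Apply (5) to this equilibrium, starting from the times $t_k$. ∎

To prove (5), we subtract from each signal its equilibrium value. We also subtract from $f$ and $g$ their supporting affine functions at $x^\star$, with slopes $\nabla f(x^\star)$ and $s^\star$. The equations keep their form, and now

$$\eta^\star=0,\qquad b=0,\qquad f\ge f(0)=0,\qquad g\ge g(0)=0.$$

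With $u=\nabla f(x)$ and $\ell=\lambda-k_pCx$, system (3) becomes

$$\dot x=-u-s-C^\top\ell-k_pC^\top Cx,\qquad \dot\ell=k_iCx. \tag{6}$$

Put $R=\|\eta(0)\|$. We write

- $\varepsilon$ for any signal bounded by $KRe^{-t/K}$;
- $O_2$ for any signal of $L^2(0,\infty)$ norm at most $KR$;
- $O_\infty$ for any signal bounded by $KR$.

Stable filters preserve each of these classes. If $\Gamma$ is stable and $w$ is locally Lipschitz with $\|w(0)\|\le KR$, integration by parts gives

$$\tfrac{d}{dt}\Gamma w=\Gamma\dot w+\varepsilon,\qquad\text{and}\qquad \Gamma w=(\Gamma/p)\,\dot w+\varepsilon\ \text{ if }\Gamma(0)=0. \tag{7}$$

### 3.2 Lead filters and subdifferentials

A *band set* $U$ is a finite union of intervals $[\gamma,\kappa)$ with $0<\gamma<\kappa<\infty$. Its *lead filter* is

$$\phi_U(p)=\prod_{[\gamma,\kappa)}\frac{1+p/\gamma}{1+p/\kappa},$$

where the product runs over the maximal intervals of $U$, and $\phi_\emptyset=1$. Both $\phi_U$ and $1/\phi_U$ are stable, and $\phi_{U\cup V}=\phi_U\phi_V$ for disjoint $U,V$.

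At a pole $-\kappa$, the corresponding factor has negative residue and all other factors are positive. Expanding $(\phi_U-1)/p$ in partial fractions therefore gives

$$\phi_U(p)=1+\sum_\kappa c_\kappa\frac{p}{p+\kappa},\qquad c_\kappa>0. \tag{8}$$

**Lemma 2.** Let $G$ be lower semicontinuous and convex, with $G\ge G(0)=0$. Let $s,z$ be continuous signals with $s(t)\in\partial G(z(t))$. For all band sets $U,V$ and all $T\geq0$,

$$\int_0^T\langle\phi_Us,\phi_Vz\rangle\,dt\ \ge\ \int_0^T\langle s,z\rangle\,dt\ \ge\ 0.$$

*Proof.* We have $G^*\ge G^*(0)=0$ and $G(z)+G^*(s)=\langle s,z\rangle$, which gives the second inequality. For $\kappa,\kappa'>0$ define

$$\bar s=\tfrac{\kappa}{p+\kappa}s,\qquad \bar z=\tfrac{\kappa'}{p+\kappa'}z,\qquad P=\tfrac{\kappa}{p+\kappa}G^*(s),\qquad P'=\tfrac{\kappa'}{p+\kappa'}G(z).$$

By (8), it suffices to show that $\langle s-\bar s,z\rangle$, $\langle s,z-\bar z\rangle$ and $\langle s-\bar s,z-\bar z\rangle$ have nonnegative integrals on $[0,T]$.

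The convolution kernels are nonnegative and have mass at most one. Placing the missing mass at the origin, Jensen's inequality gives $P\ge G^*(\bar s)$ and $P'\ge G(\bar z)$. Since $z\in\partial G^*(s)$,

$$\kappa\langle s-\bar s,z\rangle\ge\kappa\big(G^*(s)-G^*(\bar s)\big)\ge\kappa\big(G^*(s)-P\big)=\dot P.$$

Likewise $\kappa'\langle s,z-\bar z\rangle\ge\dot P'$. As $P$ and $P'$ are nonnegative and start at zero, the first two integrals are nonnegative. For the third,

$$(\kappa+\kappa')\langle s-\bar s,z-\bar z\rangle=\kappa\langle s-\bar s,z\rangle+\kappa'\langle s,z-\bar z\rangle-\tfrac{d}{dt}\langle\bar s,\bar z\rangle\ge\tfrac{d}{dt}\big[P+P'-\langle\bar s,\bar z\rangle\big].$$

The bracket starts at zero and is at least $G^*(\bar s)+G(\bar z)-\langle\bar s,\bar z\rangle\ge0$. ∎

The lemma is a finite-horizon form of the noncausal multiplier $\phi_U(-p)\phi_V(p)$ in the tradition of [8, 9]. Products of this kind also appear in Vigon's theory of Wiener–Hopf factors [10].

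## 4 Prox-CMO with static feedback control of $\alpha$

The static law $\alpha=-\nabla f(x)$ of [1] is biased in the presence of constraints. For $f=0$, its equilibria minimize $M_{\mu g}$ on the feasible set. For example, with $g=x_1^2/2+x_2^2$ and the constraint $x_1+x_2=1$, the equilibrium has $x_1/x_2=2(1+\mu)/(1+2\mu)$, while the solution has $x_1/x_2=2$.

We therefore consider $\alpha=-r$. Then

$$\mu\dot x=z-x,\qquad z=\operatorname{prox}_{\mu g}(x-\mu r), \tag{9}$$

and the equilibria are exactly the stationary points.

### 4.1 Convergence of the static Prox-CMO

**Theorem 1.** For any $\mu>0$, system (3) with $\alpha=-r$ solves every convex problem if and only if $k_p,k_i>0$. In that case (5) holds.

*Proof.* For $f=g=0$ and the scalar constraint $x=0$, we get $\ddot x+k_p\dot x+k_ix=0$. This proves necessity.

For sufficiency, normalize as in Section 3.1. The signals $u,s,z$ are locally Lipschitz in time, and the identities below hold almost everywhere. Put $\tilde u=u+\mu\dot u$ and $\Lambda=\ell+\mu\dot\ell$. Applying $1+\mu\frac{d}{dt}$ to (6) and using (9),

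$$\dot z=-\tilde u-s-\mu\dot s-C^\top\Lambda-k_pC^\top Cz,\qquad\dot\Lambda=k_iCz.$$

By (2), $\frac{d}{dt}g(z)=\langle s,\dot z\rangle$, and hence $\frac{d}{dt}g^*(s)=\langle\dot s,z\rangle$. Consider

$$E=\tfrac12\|z\|^2+\tfrac1{2k_i}\|\Lambda\|^2+\mu\langle u,x\rangle+\mu g^*(s).$$

All four terms are nonnegative, and $E(0)\le KR^2$ because $g^*(s)\le\langle s,z\rangle$. Differentiation gives

$$\dot E=-\langle u,x\rangle-\mu^2\langle\dot u,\dot x\rangle-\langle s,z\rangle-k_p\|Cz\|^2.$$

Cocoercivity of $\nabla f$ gives $\langle u,x\rangle\ge\|u\|^2/L_f$ and $\langle\dot u,\dot x\rangle\ge\|\dot u\|^2/L_f$. Thus $z,\Lambda$ are $O_\infty$, and $\tilde u,Cz$ are $O_2$. Since $\mu\dot x=z-x$ and $\mu\dot\ell=\Lambda-\ell$, we obtain $\eta=O_\infty$ and $Cx=O_2$.

Next let $\mathcal L=g(z)+\langle\Lambda,Cz\rangle$. Since $0\le g(z)\le\langle s,z\rangle$, we have $|\mathcal L|\le KR^2$. Monotonicity gives $\langle\dot s,\dot z\rangle\ge0$, so

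$$\dot{\mathcal L}=\langle s+C^\top\Lambda,\dot z\rangle+k_i\|Cz\|^2\le-\|\dot z\|^2+\langle O_2,\dot z\rangle+k_i\|Cz\|^2.$$

Integration yields $\dot z=O_2$. Hence $\dot x=(1+\mu p)^{-1}\dot z+\varepsilon$ and $\dot\lambda$ are $O_2$. This is (5), and Lemma 1 applies. ∎

### 4.2 Comparison with PI-PGD

After the change of time $t\mapsto t/\mu$, system (9) is PI-PGD with step $\mu$ and integral gain $\mu k_i$. Theorem 1 therefore removes all four restrictions of [7, Theorem 3] listed in the introduction. The function $E$ is related to the gap-function Lyapunov functions used for projected dynamics [11].

## 5 Prox-CMO with dynamic feedback control of $\alpha$

We first enlarge the family (4). Split $x=(x^1,\dots,x^J)$ and let $g(x)=\sum_jg_j(x^j)$. The case $J=1$ imposes no structure on $g$, and $f$ and $C$ may couple the blocks freely. Consider

$$\dot\xi=A\xi+B_1r+B_2s,\qquad\alpha=D\xi. \tag{10}$$

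Here each coordinate has its own two-input filter, of any order, and all coordinates of a block use the same filter. Define

$$W_l=D(pI-A)^{-1}B_l\ \ (l=1,2),\qquad H=I-\mu pW_1,\qquad N=\mu(I+W_1-W_2).$$

These matrices are diagonal, with entries $H_j,N_j$ on block $j$. Note that $H(0)=I$ and $N(\infty)=\mu I$.

**Definition 2.** Controller (10) is *admissible* if $A$ is Hurwitz and there is $\theta>0$ such that, for all $j$, the filter $1/H_j$ is stable, $N_j(0)=0$, and

$$\operatorname{Re}\frac{N_j(\mathrm i\omega)}{H_j(\mathrm i\omega)}\ge\frac{\theta\omega^2}{1+\omega^2}\qquad(\omega\in\mathbb R). \tag{11}$$

Let the controller be admissible and $k_i>0$. At an equilibrium, $r=-s$, $Cx+b=0$ and $\alpha=(W_2(0)-W_1(0))s=s$. Hence $z=x$, and $(x,\lambda)$ is stationary. Conversely, every stationary point gives an equilibrium, with $s^\star=-r^\star$ and $\xi^\star=A^{-1}(B_1-B_2)s^\star$.

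### 5.1 Convergence: controllers of any order

**Theorem 2.** Let Assumption 1 hold, let $k_p,k_i>0$, and let (10) be admissible. Suppose that one of the following holds.

**(a)** $H_j=\phi_{U_j}/\phi_{V_j}$ for band sets such that $\bigcup_jU_j$ and $\bigcup_jV_j$ are disjoint.

**(b)** $\operatorname{Re}H_j(\mathrm i\omega)\ge0$ for all $j$ and $\omega$, and every $g_j$ is quadratic.

Then the closed loop (3), (10) satisfies (5) and solves (1).

In words, (a) says that each $H_j$ is a cascade of lead and lag sections on disjoint bands, and that no block leads on a band where another lags.

*Proof.* Normalize as in Section 3.1, treating each $g_j$ separately.

*Step 1: the controller as a filter.* Since $r=-\dot x-s$, the signal $\chi=\xi+B_1x$ satisfies

$$\dot\chi=A\chi-AB_1x+(B_2-B_1)s. \tag{12}$$

Solving (12) gives $\alpha=-pW_1x+(W_2-W_1)s+De^{At}\chi(0)$. As $z=x+\mu\alpha-\mu s$,

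$$z=Hx-Ns+\mu De^{At}\chi(0). \tag{13}$$

*Step 2: choice of multipliers.* We choose a scalar filter $\phi$, stable with stable inverse, and put $\psi=\phi H^{-1}$. We require, for all $T$,

$$\int_0^T\langle\phi u,\phi x\rangle\,dt\ge\frac1{L_f}\int_0^T\|u\|^2dt,\qquad\int_0^T\langle\phi s,\psi z\rangle\,dt\ge0. \tag{14}$$

In case (a), take $\phi=\phi_U$ with $U=\bigcup_jU_j$. By disjointness, $\psi_j=\phi_{(U\setminus U_j)\cup V_j}$ is also a lead filter. Lemma 2, applied to $f$ and to each $g_j$, gives (14), using cocoercivity for the first inequality.

In case (b), take $\phi=1$. After normalization, $g_j(z^j)=\frac12\langle z^j,\Sigma z^j\rangle+\iota_{\mathcal V}(z^j)$, with $\Sigma\succeq0$ and $\mathcal V$ a linear subspace. Since $\psi_jz^j\in\mathcal V$,

$$\langle s^j,\psi_jz^j\rangle=\langle\Sigma^{1/2}z^j,H_j^{-1}\Sigma^{1/2}z^j\rangle.$$

Its integral on $[0,T]$ is nonnegative, by causality and Parseval's identity.

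*Step 3: energy of the filtered loop.* Put $X=\phi x$, $\Lambda=\phi\ell$, $S=\phi s$ and $Q=H^{-1}N$. The scalar filter $\phi$ commutes with $C$. Equations (6), (7) and (13) give

$$\dot X=-\phi u-S-C^\top\Lambda-k_pC^\top CX+\varepsilon,\qquad\dot\Lambda=k_iCX+\varepsilon,\qquad X=\psi z+QS+\varepsilon.$$

For $E=\frac12\|X\|^2+\frac1{2k_i}\|\Lambda\|^2$ we obtain $E(0)\le KR^2$ and

$$\dot E=-\langle\phi u,\phi x\rangle-\langle\phi s,\psi z\rangle-\langle S,QS\rangle-k_p\|CX\|^2+\langle X,\varepsilon\rangle+\langle\Lambda,\varepsilon\rangle+\langle S,\varepsilon\rangle. \tag{15}$$

Let $\bar S=(p+1)^{-1}S$, so that $S=\bar S+\dot{\bar S}$. Apply Parseval's identity and (11) to $S$ truncated at time $T$. This gives

$$\int_0^T\langle S,QS\rangle\,dt\ge\theta\int_0^T\|\dot{\bar S}\|^2dt+\frac\theta2\|\bar S(T)\|^2, \tag{16}$$

where the last term comes from the free decay of the filter after $T$. Define

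$$\mathcal N(T)^2=\sup_{[0,T]}\big(\|X\|^2+\|\Lambda\|^2+\|\bar S\|^2\big)+\int_0^T\big(\|u\|^2+\|CX\|^2+\|\dot{\bar S}\|^2\big)dt.$$

Integrate (15) up to each $T'\le T$ and use (14) and (16). The three terms containing $\varepsilon$ contribute at most $KR\,\mathcal N(T)$. Hence $\mathcal N(T)^2\le KR^2+KR\,\mathcal N(T)$, and so $\mathcal N(T)\le KR$ for all $T$.

*Step 4: bounds on the state.* Apply $1/\phi$ and put $\bar s=(p+1)^{-1}s$. Then $x,\ell,\bar s$ are $O_\infty$, and $u,Cx,\dot\ell,\dot{\bar s}$ are $O_2$. For a stable filter $\Gamma$, it follows that

$$\Gamma s=(p+1)\Gamma\,\bar s=O_\infty\ \text{ if }\Gamma(\infty)=0,\qquad\Gamma s=\tfrac{p+1}{p}\Gamma\,\dot{\bar s}=O_2\ \text{ if }\Gamma(0)=0. \tag{17}$$

By (12) and (17), $\chi=O_\infty$. Hence $\eta=(x,\xi,\lambda)=O_\infty$.

*Step 5: bounds on the velocity.* Put $\beta=(I-N/\mu)s$ and $y=x+\mu\alpha-\mu\beta$. By (17), $\beta$ and $y$ are $O_\infty$, while $\dot\beta$ and $s-\beta$ are $O_2$. Since $y=z+Ns$, equations (13) and (7) give

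$$y=Hx+\varepsilon,\qquad\dot y=H\dot x+\varepsilon.$$

As $H(0)=I$, we have $(H-I)s=O_2$ by (17) and $(H-I)C^\top\ell=O_2$ by (7). Thus (6) yields

$$\dot y=-s-C^\top\ell+O_2.$$

Consider

$$\mathcal L=M_{\mu g}(y+\mu\beta)-\tfrac\mu2\|\beta\|^2+\langle\ell,Cy\rangle.$$

Since $0\le M_{\mu g}(v)\le\|v\|^2/(2\mu)$, we have $|\mathcal L|\le KR^2$. Also,

$$\dot{\mathcal L}=\langle s+C^\top\ell,\dot y\rangle+\mu\langle s-\beta,\dot\beta\rangle+\langle\dot\ell,Cy\rangle=-\|\dot y\|^2+\langle O_2,\dot y\rangle+\langle O_2,O_2\rangle+\langle O_2,Cy\rangle.$$

Let $Y=\|\dot y\|_{L^2(0,T)}$. By (7), $y-x=p^{-1}(I-H^{-1})\dot y+\varepsilon$, so $\|Cy\|_{L^2(0,T)}\le K(R+Y)$. Integrating $\dot{\mathcal L}$ gives $Y^2\le KR^2+KRY$. Therefore $\dot y=O_2$.

It follows that $\dot x=H^{-1}\dot y+\varepsilon$ and $\dot\lambda$ are $O_2$. Finally, (12) gives

$$\dot\chi=-(pI-A)^{-1}AB_1\dot x+p(pI-A)^{-1}(B_2-B_1)s+\varepsilon,$$

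which is $O_2$ by (17). This proves (5), and Lemma 1 completes the proof. ∎

### 5.2 Convergence: the three-gain controller

**Theorem 3.** Let $\mu>0$, and let $k_1,k_2,k_3,k_p,k_i$ be real. The following are equivalent.

**(i)** The dynamic Prox-CMO (3), (4) solves every convex problem.

**(ii)** All its trajectories satisfy $x(t)\to0$ on the single problem

$$\min_{x\in\mathbb R^2}\ x_1+\iota_{\{0\}}(x_1)\quad\text{s.t.}\quad x_2=0.$$

**(iii)** The gains satisfy

$$k_2=k_1-k_3<0,\qquad\mu k_1<1,\qquad k_p>0,\qquad k_i>0. \tag{18}$$

Under (18), estimate (5) holds.

*Proof.* Clearly (i) implies (ii). For the problem in (ii), we have $r=(1,\lambda)$ and $s=(x_1/\mu+\alpha_1,0)$. Eliminating $\alpha_1$ and $\lambda$ gives

$$\mu\ddot x_1+\big(1-\mu(k_2+k_3)\big)\dot x_1-k_2x_1=\mu(k_2+k_3-k_1),\qquad\ddot x_2+k_p\dot x_2+k_ix_2=0,$$

with arbitrary initial positions and velocities. All solutions tend to zero only if both characteristic polynomials are Hurwitz and the constant forcing vanishes. These conditions are (18).

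Now assume (18), and put $\kappa=-k_2>0$ and $a=1-\mu k_1>0$. Then

$$H=\frac{ap+\kappa}{p+\kappa},\qquad N=\frac{\mu p}{p+\kappa},\qquad\operatorname{Re}\frac{N(\mathrm i\omega)}{H(\mathrm i\omega)}=\frac{\mu a\omega^2}{\kappa^2+a^2\omega^2}. \tag{19}$$

The controller is therefore admissible. Moreover, $H=\phi_{[\kappa/a,\kappa)}$ if $k_1<0$, $H=1$ if $k_1=0$, and $H=1/\phi_{[\kappa,\kappa/a)}$ if $k_1>0$. Theorem 2(a) gives (i) and (5). ∎

**Remark 1.** Theorems 2 and 3 of [1] require $k_1,k_3>0$ and $k_2<-k_3$, which is incompatible with (18). With those gains, an equilibrium satisfies $x-z=\mu's$, where $\mu'=\mu(k_2+k_3-k_1)/k_2>0$. It is therefore stationary for the problem with $g$ replaced by $M_{\mu'g}$. In contrast, the three experimental choices $(k_1,k_2,k_3)=(-10,-1,-9)$, $(-0.1,-1,0.9)$ and $(-2,-1,-1)$ in [1] all satisfy (18).

**Corollary 1.** Let each block use (4) with its own gains satisfying (18), and with common $\mu,k_p,k_i$. If no two of the gains $k_1^j$ have opposite signs, the loop solves every convex problem with this block structure.

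*Proof.* Either all $U_j$ or all $V_j$ are empty, so Theorem 2(a) applies. ∎

The exponential convergence sought in [1] can now be obtained, toward the true solution, in two standard cases. The route through an error bound follows [4].

**Corollary 2.** In the setting of Theorem 2:

1. If $f$ is strongly convex and there are no constraints, the equilibrium is globally exponentially stable.
2. If $f$ is quadratic and $g$ is polyhedral, every trajectory converges exponentially.

*Proof.* Let $\mathcal E$ be the set of equilibria, and suppose that $\operatorname{dist}(\eta,\mathcal E)\le\tau\|\Phi(\eta)\|$ along the trajectory. By (5), $I(t)=\int_t^\infty\|\dot\eta\|^2$ satisfies $I\le-K\tau^2\dot I$. Thus $I$ decays exponentially, and so does $\|\eta(t)-\eta(\infty)\|\le\sum_{l\ge0}I(t+l)^{1/2}$.

In case 1 the bound holds globally. Indeed, put $\varrho=\|\Phi(\eta)\|$. Then $r+s$ and $\xi-A^{-1}(B_1-B_2)s$ are $O(\varrho)$. Hence so are $\alpha-s$, $x-z$ and $\nabla f(z)+s$. Strong monotonicity of $\nabla f+\partial g$ gives $z-x^\star=O(\varrho)$, and then $\eta-\eta^\star=O(\varrho)$.

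In case 2, $\Phi$ is piecewise affine. By Robinson's theorem [12], the bound holds whenever $\|\Phi(\eta)\|$ is small enough, and hence for all large $t$. ∎

## 6 Examples

We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\operatorname{Re}(\bar sz)$.

### 6.1 Monotonicity is not enough

The convergence proofs in [1, 3] use the proximal operator through its firm nonexpansiveness. The next result shows that this property cannot yield Theorem 3. It applies to the Lasso gains of [1], for which $\mu k_1k_i=-4$ and $k_2k_p=-1$.

**Proposition 1.** Assume (18), and suppose that $k_1>0$ or $\mu k_1k_i<k_2k_p$. There are a linear monotone operator $\mathcal T$ on $\mathbb R^2$ and $\sigma\ge0$ with the following property. For $f=0$, $C=\sigma I$, $b=0$ and $\partial g$ replaced by $\mathcal T$, the loop (3), (4) has a nonconstant periodic orbit.

*Proof.* Put $Z=\mathrm i\omega+\sigma^2(k_p+k_i/(\mathrm i\omega))$ and $G=H(\mathrm i\omega)/Z+N(\mathrm i\omega)$. The signals $x=e^{\mathrm i\omega t}$, $s=-Zx$ and $z=-Gs$, with the corresponding periodic $\lambda$ and $\alpha$, satisfy all the linear equations of the loop. If $\operatorname{Re}G<0$, multiplication by $-1/G$ is a monotone operator $\mathcal T$ with $s=\mathcal Tz$.

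Take $\sigma^2=\rho\omega^2$ with $\rho k_i\ne1$. By (19),

$$\lim_{\omega\to0}\operatorname{Re}G=\frac{-\mu k_1+\rho(\mu k_1k_i-k_2k_p)}{\kappa(1-\rho k_i)^2}.$$

This is negative for $\rho=0$ in the first case, and for large $\rho$ in the second. ∎

### 6.2 Periodic orbits on strongly convex problems

To *slow* a controller by a factor $w>0$ means to replace $(A,B_1,B_2)$ by $(wA,\,B_1,\,B_1+w(B_2-B_1))$. This replaces $H(p),N(p)$ by $H(p/w),N(p/w)$. It preserves admissibility, the condition $\operatorname{Re}H_j\ge0$, and (18).

The next lemma builds an orbit from two harmonics. The idea comes from the phase limitations of multipliers [13] and from the construction of cycles in higher dimension [14].

**Lemma 3.** Let (10) be admissible. Suppose that complex numbers $\nu_1^j,\nu_2^j$ satisfy

$$\operatorname{Im}\nu_1^j=-2\operatorname{Im}\nu_2^j,\qquad\operatorname{Re}(\nu_1^j+2\nu_2^j)\ge2|\nu_2^j|\qquad(1\le j\le J). \tag{20}$$

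Suppose also that $\Pi_q=\sum_j\nu_q^j/H_j(\mathrm iq)$ satisfies $\operatorname{Re}\Pi_q<0<\operatorname{Im}\Pi_q$ for $q=1,2$. Then, for every small $w$, the slowed controller has an orbit with nonconstant periodic $x$ on an unconstrained problem in $\mathbb R^{4J}$. In this problem $f$ is a strongly convex quadratic and each $g_j:\mathbb R^4\to\mathbb R$ is convex.

*Proof.* Each block is $\mathbb C^2$, with coordinates indexed by $q$. For $\sigma_q>0$, define the amplitudes

$$\mathsf s_q^j=\sigma_q,\qquad\mathsf z_q^j=\nu_q^j/\sigma_q,\qquad\mathsf x_q^j=\frac{\mathsf z_q^j+N_j(\mathrm iq)\sigma_q}{H_j(\mathrm iq)}.$$

Let coordinate $(j,q)$ of $s(t),z(t),x(t)$ be the corresponding amplitude times $e^{\mathrm iqwt}$.

We first construct $g$. For every real $\vartheta$, (20) gives

$$\langle s^j(t)-s^j(t+\vartheta/w),z^j(t)\rangle=\sum_q\operatorname{Re}\big[\nu_q^j(1-e^{-\mathrm iq\vartheta})\big]=(1-\cos\vartheta)\operatorname{Re}\big[\nu_1^j+2\nu_2^j+2\nu_2^je^{-\mathrm i\vartheta}\big]\ge0.$$

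Hence $s^j(t)\in\partial g_j(z^j(t))$ for the support function $g_j=\max_\tau\langle s^j(\tau),\cdot\rangle$.

We next construct $f$. Collect the amplitudes in vectors $\mathsf x_q,\mathsf s_q\in\mathbb C^J$. As $\sigma_q\to0$, we have $\mathsf s_q^*\mathsf x_q\to\Pi_q$ and $\|\mathsf x_q\|\to\infty$. By the intermediate value theorem, for every small $w$ we can choose $\sigma_q$ so that

$$\operatorname{Re}\mathsf s_q^*\mathsf x_q<0,\qquad\operatorname{Im}\mathsf s_q^*\mathsf x_q=qw\|\mathsf x_q\|^2.$$

Then $\mathsf y_q=-\mathsf s_q-\mathrm iqw\,\mathsf x_q$ makes $\mathsf x_q^*\mathsf y_q$ real and positive. The matrix

$$P_q=\frac{\mathsf y_q\mathsf y_q^*}{\mathsf x_q^*\mathsf y_q}+I-\frac{\mathsf x_q\mathsf x_q^*}{\|\mathsf x_q\|^2}$$

is Hermitian positive definite and maps $\mathsf x_q$ to $\mathsf y_q$. Let $f$ be the quadratic whose gradient is $P_q$ on the coordinates with index $q$. Then $\dot x=-\nabla f(x)-s$.

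Finally, let $\xi$ be the periodic response of the slowed controller to $\nabla f(x)$ and $s$. The signal $x+\mu\alpha-\mu s$ has amplitudes $H_j(\mathrm iq)\mathsf x_q^j-N_j(\mathrm iq)\mathsf s_q^j=\mathsf z_q^j$. By (2), $s=\nabla M_{\mu g}(x+\mu\alpha)$, so $(x,\xi)$ is a trajectory. ∎

**Theorem 4.** Fix $\mu,k_p,k_i>0$. Each of the following families contains an admissible controller that solves every convex problem with quadratic $g_j$, and yet has a nonconstant periodic orbit on a strongly convex problem.

1. Two blocks, each using (4) with gains satisfying (18). The orbit lies over $\mathbb R^8$.
2. One block, with two controller states per coordinate. The orbit lies over $\mathbb R^4$.

*Proof.* Both controllers below are admissible and have $\operatorname{Re}H_j>0$. Theorem 2(b) therefore applies to them and to their slowed versions. It remains to check the hypotheses of Lemma 3.

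For family 1, take $(\kappa,a)=(\Omega,\Omega^2)$ on the first block and $(\kappa,a)=(\Omega^{-1},\Omega^{-2})$ on the second, with $\Omega>1$. By (19),

$$H_1=\frac{1+\Omega p}{1+p/\Omega}=\frac1{H_2}.$$

The numbers

$$(\nu^1_1,\nu^1_2)=\Omega\,(2-2\mathrm i,\ \mathrm i),\qquad(\nu^2_1,\nu^2_2)=\Omega^{-1}\big(3-\mathrm i,\ \tfrac{1+\mathrm i}2\big)$$

satisfy (20). As $\Omega\to\infty$, we have $H_1(\mathrm iq)/\Omega\to\mathrm iq$. Hence $\Pi_1\to-1+\mathrm i$ and $\Pi_2\to-\frac12+\mathrm i$, and any large $\Omega$ works.

For family 2, take

$$H=\frac{p^2+p/5+2}{p^2+8p+2},\qquad N=\frac{\mu p(p+15)}{p^2+8p+2}.$$

The filters $W_1=(1-H)/(\mu p)$ and $W_2=1+W_1-N/\mu$ are strictly proper and share a quadratic denominator. They therefore have a joint realization (10) with two states. With $d=|2-\omega^2+\mathrm i\omega/5|^2$,

$$\operatorname{Re}\frac1{H(\mathrm i\omega)}=\frac{(2-\omega^2)^2+8\omega^2/5}{d}>0,\qquad\operatorname{Re}\frac{N(\mathrm i\omega)}{H(\mathrm i\omega)}=\frac{\mu\omega^2(1+\omega^2)}{d},$$

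so (11) holds. Also, $H(\mathrm i)=(1-3\mathrm i)/25$ and $H(2\mathrm i)=(1+3\mathrm i)/25$. The pair $(\nu_1,\nu_2)=(5+2\mathrm i,\,-1-\mathrm i)$ satisfies (20), and gives $\Pi_1=\frac52(-1+17\mathrm i)$ and $\Pi_2=-10+5\mathrm i$. ∎

## 7 Conclusions

The gains with which dynamic Prox-CMO solves every convex problem are exactly those in (18). This region contains the experimental tunings of [1] and depends on neither $f$, $g$ nor $C$. The exact static law has no step-size restriction.

For block-wise or distributed implementations, the gains can be chosen locally within (18), provided the blocks agree on the sign of $k_1$. Without that agreement the loop may oscillate, and no test on quadratic problems will reveal it.

Condition (a) of Theorem 2 is only shown to be sufficient. An explicit description of all convergent higher-order controllers, and the case of nonlinear constraints, are left open.
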